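# Condition number reduction by quasi-Newton preconditioners for generic semilinear elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory SR1 and BFGS updates, built from the last $m$ steps of an Inexact Newton method, are used to improve a preconditioner for the Newton systems. We study how much they gain for semilinear elliptic equations of Bratu type in dimension $d\le3$. We assume generic data and initial guess, a fine mesh of size $h$, sufficiently accurate inner solves, and a scaled initial preconditioner equivalent to Jacobi's. Under Neumann conditions, at all but a mesh-independent number of Newton steps, the SR1 update is positive definite without any safeguard and lowers the condition number from order $h^{-2}$ to $h^{-2}m^{-2/d+o(1)}$. No correction of comparable rank can go below order $h^{-2}m^{-2/d}$. Under Dirichlet conditions we prove a gain by a smaller power of $m$. The BFGS update obeys the same bounds for a number of steps of order $\log(1/h)$, but eventually retains only a constant gain, independent of its memory.

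## 1. Introduction

This work is concerned with the benefit of updating a preconditioner along an Inexact Newton iteration. To solve $F(x)=0$ one computes

$$J_ks_k\approx-F_k,\qquad x_{k+1}=x_k+s_k,$$

where $F_k=F(x_k)$ and $J_k=F'(x_k)$. When $J_k$ is large and symmetric positive definite (SPD), the linear system is solved by the Preconditioned Conjugate Gradient (PCG) method. Each outer step supplies a pair $s_k$, $y_k=F_{k+1}-F_k$, and the last $m$ pairs can be used to correct an initial preconditioner $P_0\approx J_k^{-1}$.

Secant preconditioners were studied in [12, 3, 2]; see also the survey [1]. For the BFGS update, [2] proves bounded deterioration: a good preconditioner remains good. Bergamaschi, Marín and Martínez [4] consider compact BFGS and SR1 updates, and propose scaling $P_0$ to keep SR1 positive definite. They show that one eigenvalue moves close to 1 and, for commuting Jacobians, bound the growth of the condition number. Their experiments show more than these results explain: iteration counts fall as pairs are added, and SR1 is competitive with BFGS at half the storage.

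The known sources of an actual improvement are not available here. Deflation and limited memory preconditioners [14, 9] need a good subspace to be supplied. The methods of [13, 8] take their pairs from the inner iteration. The convergence theorem for SR1 matrices in [7] needs uniformly independent steps, while Newton steps will be seen to become parallel. The analysis in [23] concerns the steps of a corrected SR1 method. To our knowledge, no earlier result shows that the outer Newton steps reduce the condition number by a factor growing with $m$.

We prove such a result for generic semilinear elliptic problems with a convex increasing nonlinearity (Theorem 2.1). For Neumann conditions the gain is optimal up to a factor $m^{o(1)}$. The theorem also separates the two updates: SR1 keeps its gain, while BFGS loses it.

The mechanism is the following. After normalization, the Newton errors follow a nonlinear inverse iteration. They are therefore asymptotic to a sum of geometric sequences, whose ratios are products of eigenvalues of an elliptic problem. Any $m$ consecutive late steps approximately span the $m$ leading terms. A counting argument shows that $m^{1-o(1)}$ of these terms are the lowest eigenfunctions, which are what a coarse space should contain.

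The inverse iteration is Petviashvili's [18]. Its monotone functional and subsequential convergence are known, see Olson et al. [15], and Lemma 3.2 adapts that idea to Newton's method. Orbits of Newton directions are used in [5] to bound outer iteration counts, and features of Newton iterations provide reduced spaces in [22]. Our expansion is a finite-order form of Poincaré's linearization. The genericity argument follows the pattern of [21], the determinant expansion is familiar from vector extrapolation [19], and the counting is Rankin's method for a problem like that of Oppenheim [16].

Section 2 recalls the updates and states the theorem. Section 3 describes the Newton steps of the continuous problem, and Section 4 the subspace spanned by the discrete ones. Section 5 bounds the preconditioned eigenvalues. Section 6 contains some conclusions.

## 2. Compact updates for semilinear problems

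At step $k\ge m$ let $S=[s_{k-m},\dots,s_{k-1}]$ and $Y=[y_{k-m},\dots,y_{k-1}]$. Let $R$ be the upper triangular part of $S^TY$, diagonal included, and let $D$ be its diagonal. The limited memory preconditioners are [6, 4]

$$P_k^{\rm SR1}=P_0+QM^{-1}Q^T,\qquad Q=S-P_0Y,\quad M=R+R^T-D-Y^TP_0Y,\tag{2.1}$$

$$r^TP_k^{\rm BFGS}r=(r-Y\alpha)^TP_0(r-Y\alpha)+\alpha^TD\alpha,\qquad \alpha=R^{-1}S^Tr.\tag{2.2}$$

The corrections have rank at most $m$ and $2m$. Neither changes if a pair $(s_i,y_i)$ is multiplied by a nonzero scalar.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $\mathcal A=-\operatorname{div}(K\nabla\,\cdot)$, with $K$ bounded and uniformly positive, under homogeneous Neumann or Dirichlet conditions. Its form domain is $H=H^1(\Omega)$ or $H_0^1(\Omega)$. We consider

$$F(x)=\mathcal Ax+ax+b\,g(x)-f=0 .$$

Here $g$ is real analytic on $\mathbb R$ with $g'>0$ and $g''>0$, for example $g=\exp$. The coefficients $a,b$ belong to the set $C_+$ of strictly positive functions in $C(\bar\Omega)$, and $f\in L^2$.

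The discrete problem is $A_hx+a_hx+b_hg(x)=f_h$. It is posed in the space $X_h$ of piecewise constant functions on a partition of $\Omega$ into $n=h^{-d}$ cells.

**Notation.** Unmarked norms, inner products and transposes refer to $L^2$. The orthogonal projection onto $X_h$ is $\Pi_h$. Eigenvalues $\lambda_j$ are ordered increasingly, $\kappa=\lambda_{\max}/\lambda_{\min}$, and $\preceq$ is the order of quadratic forms. A set is *residual* if its complement is a countable union of nowhere dense sets.

**Standard Assumptions.**

1. The operator $T=(\mathcal A+1)^{-1}$ is compact from $L^2$ to $C(\bar\Omega)$. There is $\nu\ge0$, with $\nu=0$ in the Neumann case, such that for $q\in C_+$ and $0\le\chi\in L^2$, $\chi\ne0$, the function $(\mathcal A+q)^{-1}\chi$ is at least a positive multiple of $\operatorname{dist}(\cdot,\partial\Omega)^\nu$.
2. $A_h$ is symmetric positive semidefinite, and $j^{2/d}/C_0\le\lambda_j(A_h+I)\le C_0j^{2/d}$ for $j\le n$. As $h\to0$, $T_h=(A_h+I)^{-1}\Pi_h$ tends to $T$ in operator norm from $L^2$ to $L^\infty$.
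3. $h^2I/C_0\preceq P_0\preceq C_0h^2I$ and $\lambda_{\max}(P_0J_k)\le1-1/C_0$. The matrix $P_0$ may depend on $k$.
4. The inner solves satisfy $\|J_ks_k+F_k\|\le(\eta/k!)\min\{1,\|F_k\|^2\}$.

The last condition in Assumption 3 is the scaling proposed in [4]. Assumption 4 is stricter, by the factor $1/k!$, than the usual test for quadratic convergence.

**Remark 1.** Assumptions 1 and 2 hold for $-\Delta$ on the unit cube with the cell-centered $(2d+1)$-point scheme. The eigenvectors are samples of uniformly bounded products of cosines or sines, and the eigenvalue of frequency $l$ lies between $4|l|^2$ and $\pi^2|l|^2$. Each eigenpair converges, and $\sum_l(1+|l|^2)^{-2}<\infty$ makes the tails of the expansions of $T$ and $T_h$ uniformly small. For times at least 1 the heat kernel dominates a multiple of its first term, which gives $\nu=0$ (Neumann) or $\nu=d$ (Dirichlet). On fine meshes Assumption 3 holds for $P_0=h^2I/(8d)$ and, after scaling, for any spectrally equivalent preconditioner.

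Given an initial guess $x_0\in C(\bar\Omega)$ and a discrete one $x_0^h$, we measure the distance from the continuous iteration by

$$\varepsilon=h+\eta+\|a_h-a\|_\infty+\|b_h-b\|_\infty+\|f_h-f\|+\|x_0^h-x_0\|_\infty .$$

**Theorem 2.1.** *Let the Standard Assumptions hold. For all $(a,b,f)$ in a residual subset of $C_+\times C_+\times L^2$, and all $x_0$ in a residual subset of $C(\bar\Omega)$ depending on them, there is a constant $C$ with the following property. Set*

$$\omega(m)=\Big(m^{-2/d}e^{C\sqrt{1+\log m}}\Big)^{2/(2+\nu)} .$$

*For every $m\ge1$ there are $\varepsilon_0>0$ and $k_0$ such that, whenever $\varepsilon\le\varepsilon_0$:*

*(i) For all $k$, with at most $k_0$ exceptions, $P_k^{\rm SR1}$ is well defined and SPD, and*

$$\kappa(P_k^{\rm SR1}J_k)\le Ch^{-2}\omega(m).$$

*(ii) The same bound holds for $P_k^{\rm BFGS}$ for all $k\le\log(1/h)/k_0$, with at most $k_0$ exceptions. However,*

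$$\kappa(P_k^{\rm BFGS}J_k)\ge h^{-2}/C\qquad\text{for all }k\ge k_0+C\log(1/h).$$

*(iii) For every $k$ and every SPD matrix $P$ with $\operatorname{rank}(P-P_0)\le2m$,*

$$\kappa(PJ_k)\ge h^{-2}m^{-2/d}/C .$$

*Any given $k\ge k_0$ is not among the exceptions once $\varepsilon$ is small enough.*

The constant $C$ is independent of $m$, $h$ and $k$, and $k_0$ is independent of $h$. For Neumann conditions, (i) and (iii) agree up to a factor $m^{o(1)}$. For Dirichlet conditions on the square, (i) gives a gain of $m^{1/2-o(1)}$.

The discrete data only have to be close to generic ones. Hence, for each fixed $m$, the conclusions hold on an open dense set of $(a,b,f,x_0)$, which includes smooth data.

## 3. Asymptotic behavior of the Newton steps

In this section Newton's method is applied, with exact solves, to the continuous problem. With $J(x)=\mathcal A+a+bg'(x)$ it reads

$$x_{k+1}=J(x_k)^{-1}\big(f+b(g'(x_k)x_k-g(x_k))\big).\tag{3.1}$$

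Its monotone convergence is classical [10]. Suppose $s_0\neq0$. By strict convexity, $F(x_{k+1})=b(g(x_{k+1})-g(x_k)-g'(x_k)s_k)$ is nonnegative and nonzero, so $s_k<0$ in $\Omega$ for $k\ge1$. Also $(\mathcal A+a)x_k\ge f-bg(x_1)$. Thus the iterates decrease and are uniformly bounded. By Assumption 1 they converge uniformly to the unique solution $x_*$.

Put

$$q=a+bg'(x_*),\quad c=\tfrac12bg''(x_*),\quad J=\mathcal A+q,\quad G=J^{-1},\quad |w|^2=\langle w,Jw\rangle,$$

and $E(e)=b(g(x_*+e)-g(x_*)-g'(x_*)e)$. The errors $e_k=x_k-x_*$ satisfy

$$Je_{k+1}=\big(I+E'(e_k)G\big)^{-1}\big(c_{e_k}e_k^2\big),\qquad c_e=b\int_0^1\theta\,g''(x_*+\theta e)\,d\theta .\tag{3.2}$$

In particular the convergence is quadratic.

### 3.1. The limiting profile

A *profile* is a nonzero solution $v\in H$ of

$$Jv=cv^2 .$$

Since $H\subset L^4$, a profile is continuous and positive in $\Omega$. The eigenproblem

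$$2cv\,\varphi_j=\rho_jJ\varphi_j$$

has eigenvalues $\rho_1\ge\rho_2\ge\dots>0$ tending to zero, and its eigenfunctions form a basis of $H$, orthonormal for $|\cdot|$. By the Perron–Frobenius theorem, $\rho_1=2$ is simple and $\varphi_1=v/|v|$.

We call $v$ *stable* if $\rho_2<1$. We call it *nonresonant* if $\prod_{j\ge2}\rho_j^{\beta_j}\ne1$ for every nonzero, finitely supported integer vector $\beta$. In that case the $\rho_j$ are simple and different from 1, and $v$ is an isolated profile by the inverse function theorem.

**Lemma 3.1.** *For $(a,b,f)$ in a residual set, all profiles are nonresonant, and $s_0\ne0$ almost everywhere for a residual set of $x_0$.*

*Proof.* The map $(a,b,f)\mapsto(q,c,x_*)$ is continuous by the implicit function theorem and has an explicit continuous inverse. It is a homeomorphism onto an open subset of $C_+\times C_+\times\operatorname{dom}\mathcal A$. For the first claim it therefore suffices to find a residual set of $(q,c)$.

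Let $\mathcal M$ be the set of triples $(q,c,v)$ with $v$ a profile. Regard $(\mathcal A+q)v-cv^2$ as an element of $H^*$. Its derivative in $v$ is Fredholm of index zero, and its derivative in $c$ has dense range because $v>0$. Hence $\mathcal M$ is a separable Banach manifold, and its projection to $(q,c)$ is a smooth Fredholm map of index zero.

By Smale's theorem [20], the critical values of such a map form a meager set. At regular points the map is a local homeomorphism. So it sends meager sets to meager sets, and it remains to show that, for each $\beta\neq0$, the closed set $\{\prod\rho_j^{\beta_j}=1\}$ has empty interior in $\mathcal M$.

For small $\chi\in C(\bar\Omega)$, the triple $(q+\chi v,c+\chi,v)$ lies in $\mathcal M$ and has the same operator $J-cv$. Its eigenvalues are $\rho_j=2/(1+\mu_j)$, where $0=\mu_1<\mu_2\le\cdots$ solve

$$(J-cv)\varphi=\mu\,(c+\chi)v\,\varphi .$$

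Suppose $\mu>0$ is multiple at $\chi=0$, and let $\phi_1,\phi_2,\dots$ be a basis of its eigenspace, orthonormal for the weight $cv$. The first-order variations of $\mu$ are the eigenvalues of the matrix $-\mu(\int\chi v\phi_i\phi_j)_{ij}$ [11]. This matrix is not scalar for $\chi=\phi_1\phi_2$ or for $\chi=\phi_1^2-\phi_2^2$, since these functions cannot both vanish identically. Finitely many small perturbations thus make the $\mu_j$ with $\beta_j\ne0$ distinct.

Now take $\chi=(t-1)c$. Then $\prod\rho_j^{\beta_j}=\prod(2t/(t+\mu_j))^{\beta_j}$ is a nonconstant rational function of $t$. It differs from 1 for $t\neq1$ close to 1, which proves the first claim.

For each integer $N$, the set of $(a,b,f,x_0)$ with $\operatorname{meas}\{s_0=0\}<1/N$ is open. It is also dense: replacing $f$ by $f+t$ adds $tJ(x_0)^{-1}1$ to $s_0$, and the resulting zero sets in $\Omega$ are disjoint for distinct $t$. The second claim follows from the Kuratowski–Ulam theorem [17], by which almost all sections of a residual set, in the sense of category, are residual. ∎

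From now on $(a,b,f)$ is as in Lemma 3.1.

**Lemma 3.2.** *If $s_0\ne0$, then $Je_k/|e_k|\to Jv/|v|$ in $L^2$ for some profile $v$.*

*Proof.* For $u\ge0$ with $|u|=1$, let $\tau(u)=\int cu^3$, $\Psi(u)=G(cu^2)$ and $u'=\Psi(u)/|\Psi(u)|$. Then $|\Psi(u)|\ge\tau(u)$, and convexity gives

$$\tau(u')-\tau(u)\ge3\int cu^2(u'-u)=\tfrac32|\Psi(u)|\,|u'-u|^2 .\tag{3.3}$$

Let $u_k=e_k/|e_k|$, positive for $k\ge1$, and let $\delta_k=\|e_k\|_\infty$, a summable sequence. We have $e_{k+1}=J(x_k)^{-1}(c_{e_k}e_k^2)$, and the pair $(J(x_k),c_{e_k})$ equals $(J,c)$ up to a relative error $O(\delta_k)$. Applying (3.3) to that pair gives $\tau(u_{k+1})\ge(1-O(\delta_k))\tau(u_k)$. Hence $\tau(u_k)$ and $|\Psi(u_k)|$ are bounded away from zero. By (3.2),

$$Ju_{k+1}=cu_k^2/|\Psi(u_k)|+O(\delta_k)\quad\text{in }L^2,\tag{3.4}$$

so $u_{k+1}=u_k'+O(\delta_k)$ in $H$.

The functional $\tau$ is bounded and Lipschitz on the unit sphere. Summing (3.3) therefore gives $|u_{k+1}-u_k|\to0$. By (3.4) the sequence is precompact in $H$. Its limit points form a connected set and satisfy $u'=u$, so that $u/|\Psi(u)|$ is a profile. Profiles are isolated, hence $u_k$ converges in $H$. Equation (3.4) gives the convergence of $Ju_k$. ∎

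### 3.2. Expansion of the errors

Fix a profile $v$, and set $\ell(w)=\langle v,w\rangle/|v|^2$ and $Z=\ker\ell\subset L^2$. Introduce coordinates by

$$Je=t\,(Jv+z),\qquad t\in\mathbb R,\ z\in Z .$$

The right side of (3.2) is $t^2W(t,z)$, where $W$ is bounded and holomorphic for small complex $(t,z)$, and $W(0,z)=c(v+Gz)^2$. A Newton step becomes

$$t_+=t^2\ell(W),\qquad z_+=W/\ell(W)-Jv=\Phi(z)+O(t),\tag{3.5}$$

where $\Phi$ is the value of $z_+$ at $t=0$. We have $\ell(W(0,0))=1$ and $\Phi(0)=0$. The derivative $L=\Phi'(0)$ is the restriction of $2cv\,G$ to $Z$. It is compact, and its nonzero eigenvalues are the $\rho_j$, $j\ge2$, with eigenvectors $J\varphi_j$. Lemma 3.2 says that $(t_k,z_k)\to0$ for the limiting profile.

For stable $v$, let

$$1=\sigma_1>\sigma_2>\sigma_3>\cdots$$

be the finite products $\prod_{j\ge2}\rho_j^{\beta_j}$ with integers $\beta_j\ge0$. By nonresonance, different exponents give different products. Fix a small complex ball $B\subset Z$ about the origin on which $\Phi$ is bounded and holomorphic.

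**Lemma 3.3.** *Let $v$ be stable, $p\ge1$ and $\sigma_{p+1}<\sigma<\sigma_p$. There is $\delta>0$ such that the following holds. Let $\tilde\Phi$ be holomorphic on $B$, and suppose*

$$\sup_B\|\tilde\Phi-\Phi\|\le\delta,\qquad\|z_0\|\le\delta,\qquad\|z_{k+1}-\tilde\Phi(z_k)\|\le\delta/k!\,.$$

*Then*

$$z_k=\sum_{l\le p}\tilde\sigma_l^{\,k}\psi_l+O(\sigma^k),\tag{3.6}$$

*with uniform bounds on the $\psi_l$ and on the remainder. The numbers $\tilde\sigma_l$ depend only on $\tilde\Phi$, are real if $\tilde\Phi$ is, and tend to $\sigma_l$ as $\tilde\Phi\to\Phi$. If $\tilde\Phi=\Phi$, then $\psi_1=0$ and the coefficient of $\rho_j^k$ has the form $\zeta_jJ\varphi_j$.*

*Proof.* Choose $\bar\rho\in(\rho_2,1)$ such that no power $\bar\rho^{\,i}$, $i\ge1$, equals some $\sigma_l$. In an equivalent norm, $\|L\|<\bar\rho$. By Cauchy's estimates, for small $\delta$ the map $\tilde\Phi$ is a contraction, with constant below $\bar\rho$, on a small ball containing all the $z_k$.

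Its fixed point is $\psi_1$; translate it to the origin. Then $z_k=O(\bar\rho^{\,k})$. The derivative $\tilde L$ at the fixed point is close to $L$, so any fixed number of leading eigenvalues persist as simple eigenvalues $\tilde\rho_j$. Let $\tilde\sigma_l$ be the product of the $\tilde\rho_j$ with the exponents of $\sigma_l$.

We show by induction on $i$ that $z_k=\hat z_k+O(\bar\rho^{\,ik})$, where $\hat z_k$ is a combination of the sequences $\tilde\sigma_l^{\,k}$ with $\bar\rho^{\,i}<\sigma_l<1$. For $i=1$ the sum is empty. Assume the claim for $i$, and let $\Theta$ consist of the Taylor terms of $\tilde\Phi$ of degrees $2,\dots,i$. Since $z_k$ and $\hat z_k$ are both $O(\bar\rho^{\,k})$,

$$z_{k+1}=\tilde Lz_k+\Theta(\hat z_k)+O(\bar\rho^{\,(i+1)k}).$$

The term $\Theta(\hat z_k)$ is a finite sum of terms $\tilde\sigma_l^{\,k}b_l$, in which $\sigma_l$ has at least two factors. Those with $\sigma_l<\bar\rho^{\,i+1}$ are absorbed by the remainder. For the others, $\sigma_l$ is not an eigenvalue of $L$, and we subtract $\tilde\sigma_l^{\,k}(\tilde\sigma_l-\tilde L)^{-1}b_l$ from $z_k$.

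What is left satisfies $d_{k+1}=\tilde Ld_k+O(\bar\rho^{\,(i+1)k})$. Split the spectrum of $\tilde L$ along the circle of radius $\bar\rho^{\,i+1}$. The inner component of $d_k$ is $O(\bar\rho^{\,(i+1)k})$. Each outer component is $\tilde\rho_j^{\,k}$ times an eigenvector, up to the same error. This proves the claim for $i+1$.

We stop when $\bar\rho^{\,i}<\sigma$. Only finitely many resolvents and circles have been used, so all constants are uniform for small $\delta$. ∎

Let $\sum_{i<p}\pi_{li}\xi^i$ be the polynomial equal to 1 at $\tilde\sigma_l$ and to 0 at the other $p-1$ nodes. Then (3.6) gives, uniformly,

$$\psi_l=\tilde\sigma_l^{-k}\sum_{i<p}\pi_{li}z_{k+i}+O\big((\sigma/\tilde\sigma_l)^k\big).\tag{3.7}$$

Thus each coefficient is approximated by a combination of $p$ consecutive terms. It also inherits continuous or holomorphic dependence on parameters from the individual $z_k$.

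In (3.5) the $t_k$ decay doubly exponentially. Lemma 3.3 therefore applies, after a shift of the index, to every Newton orbit tending to a stable profile, and the numbers $\zeta_j$ are defined for all $j\ge2$.

**Proposition 3.4.** *For a residual set of $x_0$, the limiting profile is stable and $\zeta_j\ne0$ for all $j\ge2$.*

*Proof.* We consider only initial guesses with $s_0\ne0$ almost everywhere. The derivative of (3.1) is $w\mapsto-J(x_k)^{-1}(bg''(x_k)s_kw)$, and every $s_k$ is nonzero almost everywhere. Hence, for $k\ge1$, the smooth map $x_0\mapsto(t_k,z_k)$ has a derivative with dense range. Profiles are isolated in a separable space, so there are countably many and we may treat them one at a time.

Suppose $\rho_2>1$. This is a simple dominant eigenvalue of the derivative of (3.5) at the origin. Use a norm $\max\{|\xi|,\|\xi'\|\}$ adapted to its spectral splitting, and a small closed ball $B'$ about the origin. If two points of $B'$ differ by a vector in the open cone $|\xi|>\|\xi'\|$, so do their images, and $|\xi|$ grows by a fixed factor greater than 1. Their orbits cannot both remain in $B'$.

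Fix $k$, and consider the set of $x_0$ whose orbit stays in $B'$ from step $k$ on. If it were dense near one of its points, by continuity all nearby orbits would stay in $B'$. The dense range would then provide two of them that differ at step $k$ by a vector in the cone. So this set is nowhere dense.

Suppose $\rho_2<1$. Let $\zeta_j(t,z)$ be the coefficient for the orbit of (3.5) starting at $(t,z)$. By (3.7) it is holomorphic near the origin. At the origin, the derivative of $z_k$ in the direction $J\varphi_j$ is $\rho_j^kJ\varphi_j$, so the derivative of $\zeta_j$ in that direction is 1. Hence $\zeta_j$ has a nonzero derivative throughout an open ball $B_j$.

By the dense range, for each $k$ the set of $x_0$ with $(t_k,z_k)\in B_j$ and $\zeta_j(t_k,z_k)=0$ is nowhere dense. Every orbit tending to $v$ enters $B_j$, and its coefficient is then $\rho_j^{-k}\zeta_j(t_k,z_k)$. We have thus excluded only countably many nowhere dense sets. ∎

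## 4. The subspace spanned by the last $m$ steps

Fix $x_0$ as in Proposition 3.4, with limiting profile $v$, and fix $m$. From here on $x_k$, $s_k$, $y_k$ and $J_k$ belong to the discrete inexact iteration. Constants $C$ are independent of $m$, while $C_m$ and the $O$-terms may depend on it. None depends on $k$ or on the discretization, provided $\varepsilon$ is small and $k$ is large. We write $o(1)$ for a quantity that tends to zero as $k\to\infty$ and $\varepsilon\to0$ jointly.

### 4.1. Expansion of the discrete steps

The discrete equation can be written as $x+T_h((a_h-1)x+b_hg(x)-f_h)=0$ in $L^\infty$. By Assumption 2 and the implicit function theorem, its solution $x_*^h$ tends uniformly to $x_*$ as $\varepsilon\to0$. Let $J_*^h=A_h+q_h$ be the Jacobian there. Then

$$G_h=(J_*^h)^{-1}\Pi_h=(I+T_h(q_h-1))^{-1}T_h\longrightarrow G$$

in operator norm from $L^2$ to $L^\infty$.

The discrete errors $e_k=x_k-x_*^h$ satisfy the analogue of (3.2), with the inner residual $J_ks_k+F_k$ added to $c_{e_k}e_k^2$. Write $J_*^he_k=t_k(Jv+z_k)$, using the same $v$ and $\ell$ as before. For each fixed $k\ge1$, (3.1) and (3.2) show that $x_k$ and $(t_k,z_k)$ tend to their continuous counterparts as $\varepsilon\to0$.

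Replacing $G$ and the coefficients by the discrete ones defines maps $W_h$ and $\Phi_h$. They converge to $W$ and $\Phi$ uniformly on fixed complex balls. For small $(t_k,z_k)$ we have $\|F_k\|=O(t_k)$, so Assumption 4 gives

$$t_{k+1}=t_k^2\big(\ell(W_h)+O(\eta/k!)\big),\qquad z_{k+1}=\Phi_h(z_k)+O(t_k+\eta/k!).$$

Start from a fixed large step and take $\varepsilon$ small. Since $\Phi_h$ is a contraction near the origin, induction shows that $z_k$ stays small and $0<t_{k+1}\le2t_k^2$. Thus $t_k$ decays doubly exponentially, uniformly in the mesh, and Lemma 3.3 applies with $\tilde\Phi=\Phi_h$. In particular the iterates are bounded independently of $k$, $h$ and $m$, and

$$j^{2/d}/C\le\lambda_j(J_k)\le Cj^{2/d}\qquad\text{for all }k\text{ and }j\le n.\tag{4.1}$$

Scale the pairs by setting $\hat s_k=-s_k/t_k$ and $\hat y_k=-y_k/t_k$. Then $J_*^h\hat s_k=Jv+z_k+O(t_k)$. For each fixed $p$ and $\sigma_{p+1}<\sigma<\sigma_p$ we obtain

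$$J_*^h\hat s_k=\sum_{l\le p}\tilde\sigma_l^{\,k}\psi_l^h+O(\sigma^k),\qquad \hat s_k=\sum_{l\le p}\tilde\sigma_l^{\,k}w_l^h+O(\sigma^k),\tag{4.2}$$

where $Jv$ has been absorbed in $\psi_1^h$, and $w_l^h=G_h\psi_l^h$. By (3.7), as $\varepsilon\to0$, we have $\psi_l^h\to Jw_l$ in $L^2$ and $w_l^h\to w_l$ uniformly. Here the $w_l$ are the coefficients of the continuous iteration:

$$w_1=v,\qquad w_l=\zeta_j\varphi_j\ne0\quad\text{if }\sigma_l=\rho_j .\tag{4.3}$$

The Jacobians differ from one another only by multiplication operators. Hence

$$\hat y_i=J_k\hat s_i+O(t_i)=J_*^h\hat s_i+O(t_i)\qquad(i<k).\tag{4.4}$$

From now on $S,Y,R,D$ are formed from the scaled pairs.

### 4.2. Approximation property

Let $\mathcal J=\{1\}\cup\{j\ge2:\rho_j\ge\sigma_m\}$. By (4.3), these index the eigenfunctions that occur among $w_1,\dots,w_m$. Define

$$\vartheta=\Big\|G-\sum_{j\in\mathcal J}\varphi_j\varphi_j^T\Big\|=\sup\Big\{\frac{\|w\|^2}{|w|^2}:\ 0\neq w\in H,\ \langle w,J\varphi_j\rangle=0\text{ for }j\in\mathcal J\Big\}>0 .$$

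**Lemma 4.1.** *For a suitable $C$, $\vartheta\le C\omega(m)$.*

*Proof.* Passing to the limit in Assumption 2 and using the min–max principle gives $\rho_j\le Cj^{-2/d}$. Let $0<\theta\le1$ and $s=(1+\theta)d/2$. Since $\rho_2<1$,

$$m\sigma_m^s\le\sum_l\sigma_l^s=\prod_{j\ge2}\frac1{1-\rho_j^s}\le\exp\Big(C\sum_{j\ge2}j^{-1-\theta}\Big)\le e^{C/\theta}.$$

With $\theta=(1+\log m)^{-1/2}$ this gives

$$\sigma_m\le m^{-2/d}e^{C\sqrt{1+\log m}} .$$

A function $w$ admitted in the definition of $\vartheta$ satisfies $\int2cvw^2\le\sigma_m|w|^2$. If $\nu=0$, the weight is bounded below and $\vartheta\le C\sigma_m$.

Otherwise $H=H_0^1$ and $2cv\ge\operatorname{dist}(\cdot,\partial\Omega)^\nu/C$. Use Hardy's inequality within distance $\delta$ of the boundary, and the weighted bound elsewhere. This gives $\|w\|^2\le C(\delta^2+\delta^{-\nu}\sigma_m)|w|^2$. Take $\delta=\sigma_m^{1/(2+\nu)}$. ∎

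Let the columns of $U$ be a $J_k$-orthonormal basis of the range of $S$.

**Proposition 4.2.** *For all large $k$ and small $\varepsilon$,*

$$J_k^{-1}\preceq2UU^T+2\vartheta I .\tag{4.5}$$

*Proof.* Apply the interpolation formula (3.7) to (4.2), with $p=m$ and the indices $k-m,\dots,k-1$. By (4.3), for each $j\in\mathcal J$ it produces a vector $\tilde\varphi_j$ in the range of $S$ with $J_*^h\tilde\varphi_j=J\varphi_j+o(1)$ in $L^2$.

Hence $\tilde\varphi_j=\varphi_j+o(1)$ and $\tilde\varphi_i^TJ_k\tilde\varphi_j=\delta_{ij}+o(1)$, which implies $\sum\tilde\varphi_j\tilde\varphi_j^T\preceq2UU^T$. Since $J_k^{-1}\Pi_h=G+o(1)$, the matrix $J_k^{-1}-\sum\tilde\varphi_j\tilde\varphi_j^T$ has norm at most $\vartheta+o(1)$. ∎

### 4.3. Independence of the steps

The scaled steps become parallel. The next result shows that, apart from a bounded number of steps, they lose independence only at an exponential rate. The secant errors in (4.4) decay much faster.

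**Proposition 4.3.** *There are $\gamma\in(0,1)$ and $k_1$ such that, for small $\varepsilon$, the smallest singular value of $S$ is at least $\gamma^k$ for all but at most $k_1$ values of $k$. This holds at any given $k\ge k_1$ once $\varepsilon$ is small enough.*

*Proof.* By (4.3) the $w_l$ span an infinite-dimensional space. Let $l_1<\dots<l_m$ be the first $m$ indices for which $w_l$ is not in the span of its predecessors. If $i_1<\dots<i_m$ and $w_{i_1}\wedge\dots\wedge w_{i_m}\ne0$, then $i_r\ge l_r$ for every $r$. Define $p\ge l_m$ by $\sigma_p=\sigma_{l_1}\cdots\sigma_{l_m}$, and choose $\sigma_{p+1}<\sigma<\gamma_1<\sigma_p$.

Insert (4.2) in the exterior product of $m$ consecutive steps. An index set $i_1<\dots<i_m$ contributes

$$(\tilde\sigma_{i_1}\cdots\tilde\sigma_{i_m})^k\,\det\big[\tilde\sigma_{i_r}^{\,j-1}\big]_{r,j}\;w_{i_1}^h\wedge\dots\wedge w_{i_m}^h .$$

Collecting equal products gives

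$$\hat s_k\wedge\dots\wedge\hat s_{k+m-1}=\sum_{l\le p}\tilde\sigma_l^{\,k}\,\Xi_l^h+O(\sigma^k).$$

As $\varepsilon\to0$, the choice of the $l_r$ shows that $\Xi_l^h\to0$ for $l<p$, and that $\Xi_p^h$ tends to a limit $\Xi\ne0$. Take the inner product of the sum with $\Xi/\|\Xi\|$. We get a scalar function $\phi(k)=\sum_{l\le p}\phi_l\tilde\sigma_l^{\,k}$, with $|\phi_p|$ bounded away from zero.

A nonzero real exponential sum with $p+1$ terms has at most $p$ real zeros. Applied to $\phi(\xi)\pm\gamma_1^\xi$, this shows that $\{\xi\in\mathbb R:|\phi(\xi)|<\gamma_1^\xi\}$ is a union of at most $2p+1$ intervals. If one of them contains the integers $k,\dots,k+p-1$, interpolation as in (3.7) gives $|\phi_p|\tilde\sigma_p^{\,k}\le C_m\gamma_1^k$, and this bounds $k$. The set therefore contains a bounded number of nonnegative integers.

For all other large $k$, the exterior product has norm at least $\gamma_1^k/2$. This norm is the product of the singular values of the matrix of steps, and these are bounded above. The first claim follows with $\gamma=\sigma$.

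For the continuous iteration $\phi(k)=\|\Xi\|\sigma_p^k$, which exceeds $2\gamma_1^k$ for large $k$. Continuity at fixed $k$ gives the second claim. ∎

## 5. Effects of the updates on the eigenvalues of $P_kJ_k$

We now prove Theorem 2.1, enlarging $k_0$ and reducing $\varepsilon_0$ as needed. In particular we assume $n\ge4m$ and $h^2\le\vartheta$. The eigenvalues of $PJ_k$ are the stationary values of $r^TPr/r^TJ_k^{-1}r$.

### 5.1. What a low-rank correction can achieve

If $\operatorname{rank}(P-P_0)\le2m$, the two quadratic forms agree on a subspace of codimension $2m$. The min–max principle, Assumption 3 and (4.1) give

$$\lambda_{\min}(PJ_k)\le\lambda_{2m+1}(P_0J_k)\le Ch^2m^{2/d},\qquad \lambda_{\max}(PJ_k)\ge\lambda_{n-2m}(P_0J_k)\ge1/C .\tag{5.1}$$

This proves (iii).

For comparison, consider the two-level preconditioner $P_c=P_0+UU^T$. Both of its terms are $\preceq J_k^{-1}$. By (4.5) and Assumption 3,

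$$\tfrac12P_c\preceq J_k^{-1}\preceq(2+2C_0\vartheta h^{-2})P_c .$$

Lemma 4.1 then gives

$$\kappa(P_cJ_k)\le Ch^{-2}\omega(m).\tag{5.2}$$

### 5.2. Positive definiteness and conditioning of the SR1 update

Let $k$ be large and not exceptional in Proposition 4.3. Put $\Gamma=S^TJ_kS$, so that $\Gamma\succeq\gamma^{2k}I/C$. Take $U=S\Gamma^{-1/2}$ and $Y'=Y\Gamma^{-1/2}$. Since $t_{k-m}\gamma^{-2k}\to0$ uniformly, (4.4) gives

$$Y'=J_kU+o(1),\qquad\Gamma^{-1/2}(R+R^T-D)\Gamma^{-1/2}=I+o(1).\tag{5.3}$$

By the scaling in Assumption 3,

$$Y'^TP_0Y'\preceq(1-1/C_0)\,Y'^TJ_k^{-1}Y'=(1-1/C_0)I+o(1).$$

Thus $Y'^TP_0Y'\preceq I$, and $M'=\Gamma^{-1/2}M\Gamma^{-1/2}$ satisfies

$$I/(2C_0)\preceq M'\preceq2I .$$

In particular $M$ is SPD. Hence (2.1) is well defined and $P_k^{\rm SR1}\succeq P_0$.

For any $r$,

$$r^TP_k^{\rm SR1}r=r^TP_0r+\xi^TM'^{-1}\xi,\qquad\xi=U^Tr-Y'^TP_0r ,$$

and $\|Y'^TP_0r\|^2\le r^TP_0r$. It follows that

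$$\|U^Tr\|^2\le2\|\xi\|^2+2r^TP_0r,\qquad\|\xi\|^2\le2\|U^Tr\|^2+2r^TP_0r .$$

Therefore

$$\tfrac14P_c\preceq P_k^{\rm SR1}\preceq(1+4C_0)P_c .$$

Together with (5.2), this proves (i).

### 5.3. The BFGS update

By (4.2) and (4.4), the columns of $S$ and $Y$ are bounded, and every entry of $S^TY$ equals $|v|^2+o(1)$. Hence $R$, $D$ and their inverses have norms at most $C_m$. Since $P_0\preceq C_0h^2I$, we have $Y^TP_0Y\preceq D$ for small $h$. Formula (2.2) now gives, for all large $k$,

$$\tfrac13(P_0+V)\preceq P_k^{\rm BFGS}\preceq3(P_0+V),\qquad V=S(RD^{-1}R^T)^{-1}S^T .\tag{5.4}$$

Suppose first that $k$ is not exceptional. By (5.3),

$$RD^{-1}R^T=(R+R^T-D)+(R-D)D^{-1}(R-D)^T\succeq\tfrac12\Gamma .$$

In the other direction, $RD^{-1}R^T\preceq C_mI\preceq C_m\gamma^{-2k}\Gamma$. Hence $V\preceq2UU^T$ and $UU^T\preceq C_m\gamma^{-2k}V$. With (4.5) and (5.4) we obtain

$$\kappa(P_k^{\rm BFGS}J_k)\le C\big(C_m\gamma^{-2k}+\vartheta h^{-2}\big).$$

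If $k_0\ge2\log(1/\gamma)$ and $k\le\log(1/h)/k_0$, then $\gamma^{-2k}\le1/h$. For small $h$ the second term dominates, and Lemma 4.1 gives the first part of (ii).

Now let $k$ be any large index, and fix $\bar\rho\in(\rho_2,1)$ independently of $m$. By (4.2) with $p=1$, the columns of $S$ differ from $\hat s_{k-1}$ by $O(\bar\rho^{\,k})$. Choose a unit vector $r$, orthogonal to $\hat s_{k-1}$, in the span of the two lowest eigenvectors of $J_k$. Then $\|S^Tr\|\le C_m\bar\rho^{\,k}$, and $r^TJ_k^{-1}r\ge1/C$ by (4.1). So (5.4) gives

$$\lambda_{\min}(P_k^{\rm BFGS}J_k)\le Ch^2+C_m\bar\rho^{\,2k}.$$

For $k\ge k_0+C\log(1/h)$ the last term is at most $h^2$. The largest eigenvalue is at least $1/C$ by (5.1), which completes (ii).

The final assertion of Theorem 2.1 follows from the second claim of Proposition 4.3. ∎

## 6. Conclusions

For generic semilinear elliptic problems, under the Standard Assumptions, the outer Newton steps provide an effective coarse space. In the Neumann case it is nearly as good as any space of the same dimension. With a scaled initial preconditioner, the compact SR1 formula exploits this space at all but a mesh-independent number of steps, and no skipping rule is needed at those steps. SR1 in effect inverts the Gram matrix of the steps. BFGS replaces this inverse by a symmetric Gauss–Seidel approximation, and loses the gain once the steps are parallel to within order $h$.

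The result has limits. It is a statement in exact arithmetic, and we have not estimated $k_0$, which is at least $m$. Since Newton's method converges quickly, only the first few pairs can contribute in double precision. Genericity does not certify any particular problem, such as the model problems of [4], and the eigenvalue application considered there is not covered. It remains open whether the factor $e^{C\sqrt{\log m}}$ and the smaller Dirichlet exponent can be improved.
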